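# The separation profile of a Gibbs sampler on the $n$-simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith showed that the Gibbs sampler which resamples a random pair of coordinates of a point in the simplex mixes in total variation in order $n\log n$ steps. We strengthen his upper bound to a pointwise lower bound on the transition kernel, and we find the best such bound. After $3n(\log n+b)$ steps, the worst-case separation distance tends to $1-(1+z)e^{-z}$, where $z=e^{-b}/\sqrt2$. The formula holds with polynomially small relative error, and it extends to all symmetric Dirichlet targets and to Kac's walk on the sphere. The proof has a contraction stage and a matrix scaling stage.

## 1. Introduction

Suppose that a Markov chain has been run for $t$ steps in order to sample from a measure $\pi$. Which events can it still be missing? A total variation bound does not rule out missing an event whose probability is below the bound. To exclude this, one needs the law of the chain to dominate a multiple of $\pi$. This paper finds the best multiple for a standard Gibbs sampler on the simplex.

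The sampler appears in the book of Aldous and Fill [2]. Smith [14, Theorem 1.1] proved Aldous's conjecture that its total variation mixing time has order $n\log n$, with bounds $(1-o(1))n\log n$ and $(30+o(1))n\log n$. His coupling was adapted to Kac's walk on the sphere in [12] and to general graphs in [6]. Caputo, Quattropani and Sau [5] proved cutoff in a Wasserstein distance for a class of chains containing this one.

Two papers are particularly close to ours. Jain and Mizgerd [9] proved that Kac's walk, started from a coordinate vector, has total variation cutoff at about $3.8916\,n\log n$. Caputo, Labbé and Lacoin [4] treated the sampler that updates only adjacent coordinates. They proved cutoff in total variation, and cutoff in separation at twice that time. For the sampler considered here, Smith's theorem and the general comparison of the two distances (see [4, Section 1.3]) place the separation time between about $n\log n$ and $60\,n\log n$. We know of no earlier proof of separation cutoff for this chain or for Kac's walk.

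For a kernel $K$ with stationary distribution $\pi$, the separation distance [1] is
$$
\operatorname{sep}(t)=\sup_x\ \sup_{A:\,\pi(A)>0}\Big(1-\frac{K^t(x,A)}{\pi(A)}\Big).
$$
Thus $1-\operatorname{sep}(t)$ is the largest $\theta$ such that $K^t(x,\cdot)\ge\theta\pi$ for every $x$. Separation is nonincreasing in $t$, and it is at least the worst-case total variation distance.

Let $\Delta_n=\{x\in[0,1]^n:\sum_i x_i=1\}$ and fix $\alpha>0$. One step of the chain draws a uniform pair $i<j$ and an independent $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$, and makes the replacement
$$
(x_i,x_j)\longmapsto\big(\lambda(x_i+x_j),\,(1-\lambda)(x_i+x_j)\big). \tag{1.1}
$$
Its kernel $K$ is reversible for $\pi=\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. Smith's theorem concerns $\alpha=1$, where $\lambda$ and $\pi$ are uniform.

**Theorem 1.1 (Separation profile).** *Fix $\alpha>0$ and put*
$$
\gamma=\frac{\alpha}{2\alpha+1},\qquad \kappa=\frac{\alpha}{\sqrt{\alpha+1}},\qquad z=\kappa\, n\,e^{-\gamma t/n}.
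$$
*There are $c>0$ and $n_0$, depending only on $\alpha$, such that for $n\ge n_0$ and $0\le t\le n\log^2n$,*
$$
\left|\frac{\operatorname{sep}(t)}{1-(1+z)e^{-z}}-1\right|\le n^{-c}. \tag{1.2}
$$
*Moreover, for $n\ge n_0$, all $t\ge0$, all $x\in\Delta_n$ and all measurable $A$,*
$$
|K^t(x,A)-\pi(A)|\le \operatorname{sep}(t)\le \kappa^2n^2\exp\Big(-\Big(2\gamma-\frac3{\log n}\Big)\frac tn\Big). \tag{1.3}
$$

For the uniform target this is a cutoff at $3n\log n$, with window $n$ and profile
$$
\lim_{n\to\infty}\operatorname{sep}\big(\lfloor 3n(\log n+b)\rfloor\big)=1-\Big(1+\frac{e^{-b}}{\sqrt2}\Big)\exp\Big(-\frac{e^{-b}}{\sqrt2}\Big).
$$
So the stronger form of mixing holds at one tenth of the time required in [14]. At time $10Cn\log n$, where [14] bounds total variation by $n^{3-C}+2n^{-C/2-1/4}+4n^{11/4-C}$, inequality (1.3) bounds separation by $n^{2-6C}$ for large $n$. No pointwise upper bound on the kernel is possible, because a coordinate may never be updated, so $K^t(x,\cdot)$ always has a singular part.

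The theorem is sharp for separation. We do not claim that the resulting total variation bound is sharp, and, unlike [14], we do not compute $n_0$.

Sections 2–4 prove the upper bound on separation. Section 5 proves the lower bound and completes the proof of Theorem 1.1. Section 6 treats Kac's walk, and Section 7 records a consequence for exact sampling.

## 2. Notation, basic lemmas and strategy

Throughout, $\alpha$ is fixed and $n$ is large. The positive constants $C,c$ depend only on $\alpha$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $\Delta_n^\circ$ for the points of $\Delta_n$ with positive coordinates. Quotients and functions of vectors are taken coordinatewise, as is the product $a\circ b$. Coordinates of a vector that has a time index are written $\xi_s[i]$. Set
$$
\tau=t/n,\qquad \varepsilon=n^2e^{-2\gamma\tau}=z^2/\kappa^2,\qquad f(a)=(1+|a|)e^{-|a|},\qquad m(y)=n\max_jy_j .
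$$
Note that $\gamma=2E[\lambda(1-\lambda)]=1-2E[\lambda^2]<1/2$. Call $t$ *admissible* if $z\le3\log n$ and $t\le2n\log^2n$. For admissible $t$,
$$
e^{-2\log^2n}\le\varepsilon\le C\log^2n,\qquad \tau\ge2\log n. \tag{2.1}
$$

Step $s$ of the chain is multiplication by a random matrix $T_s$. It agrees with the identity outside the chosen pair, where it has the block $\begin{pmatrix}\lambda&\lambda\\1-\lambda&1-\lambda\end{pmatrix}$. Put $M=T_t\cdots T_1$, so that $Mx$ has law $K^t(x,\cdot)$. Using the same $M$ for all starting points is the proportional coupling of [14].

The matrix $M$ is nonnegative with positive diagonal, and its law is invariant under conjugation by permutation matrices. Normalize its rows by setting
$$
R_{ij}=\frac{nM_{ij}}{\sum_kM_{ik}},\qquad r_{ij}=R_{ij}-1 .
$$
Each row $r_i$ of $r$ has sum zero.

Let $Z\sim\pi$ be independent of the updates. With $(a)_k$ the rising factorial, $E\prod_jZ_j^{k_j}=\prod_j(\alpha)_{k_j}/(n\alpha)_{\sum k_j}$. This gives, for $j\neq k$,
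$$
E(nZ_j)^2=\frac{\alpha}{\kappa^2}+O(n^{-1}),\qquad \operatorname{Cov}(Z_j^2,Z_k^2)\le0,\qquad Ee^{\alpha nZ_j/2}\le2^\alpha. \tag{2.2}
$$
Also $P[nZ_j<c]\le1/8$ for a small enough $c$, since $\alpha nZ_j$ converges in law to a Gamma variable.

For $x\in\Delta_n$, define $\Phi_x:\Delta_n^\circ\to\Delta_n$ by
$$
\Phi_x(w)_j=w_j\sum_i\frac{x_iR_{ij}}{(Rw)_i}.
$$
This map does not change if $R$ is replaced by $M$. For $x=e_1$, the next lemma is a form of the hidden temperature representation of [7] and [9, Proposition 2.2]. We need it for every $x$.

**Lemma 2.1 (Time reversal).** *For every $x\in\Delta_n$, the pairs $(Mx,MZ)$ and $(\Phi_x(Z),Z)$ have the same law.*

*Proof.* Let $Y_0=Z$ and $Y_s=T_sY_{s-1}$, and let $I_s$ be the pair updated at step $s$. For a pair $I=\{i,j\}$, let $T(I,w)$ be the matrix that is the identity outside $I$ and has $(k,l)$ entry $w_k/(w_i+w_j)$ for $k,l\in I$. Then $T_s=T(I_s,Y_s)$. Put $T_s^*=T(I_s,Y_{s-1})$ and $M^*=T_1^*\cdots T_t^*$, so that $M^*Y_t=Y_0$.

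The update of any fixed pair is reversible for $\pi$. Hence the sequence $(Y_0,I_1,Y_1,\dots,I_t,Y_t)$ has the same law as its reversal, and $(M^*,Y_t)$ has the law of $(M,Z)$.

Comparing entries gives $T_s\operatorname{diag}(Y_{s-1})=\operatorname{diag}(Y_s)(T_s^*)^{\mathsf T}$. Multiplying these identities, we get
$$
Mx=Y_t\circ (M^*)^{\mathsf T}\big(x/M^*Y_t\big),\qquad MZ=Y_t .
$$
Replacing $(M^*,Y_t)$ by $(M,Z)$ on the right-hand sides proves the lemma. ∎

**Lemma 2.2 (Change of variables).** *Condition on $M$.*

*(a) Let $x\in\Delta_n^\circ$, and let $J\ge0$ be measurable on $\Delta_n^\circ$. Suppose that whenever $J(y)>0$, there is $w\in\Delta_n^\circ$ with $\Phi_x(w)=y$ and $\prod_j(w_j/y_j)^\alpha\ge J(y)$. Then the law of $\Phi_x(Z)$ is at least $J(y)\pi(dy)$.*

*(b) If the first row $a$ of $R$ is positive, then $\Phi_{e_1}(Z)$ has density*
$$
J_a(y)=\prod_ja_j^{-\alpha}\,\Big(\sum_jy_j/a_j\Big)^{-\alpha n}
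$$
*with respect to $\pi$. Otherwise $\Phi_{e_1}(Z)\notin\Delta_n^\circ$.*

*Proof.* For $\mu\in\Delta_n$, let $\Sigma(\mu)=(\mu_j\mathbf 1_{j=k}-\mu_j\mu_k)_{j,k<n}$. This covariance matrix is a concave function of $\mu$ in the positive semidefinite order. Its determinant is $\prod_{j\le n}\mu_j$.

Write $y=\Phi_x(w)=\sum_ix_i\mu^{(i)}$, where $\mu^{(i)}_j=R_{ij}w_j/(Rw)_i$. Use the parameters $\theta_j=\log(w_j/w_n)$ for $j<n$. In the first $n-1$ coordinates,
$$
\frac{\partial w}{\partial\theta}=\Sigma(w),\qquad 0\preceq\frac{\partial y}{\partial\theta}=\sum_ix_i\Sigma(\mu^{(i)})\preceq\Sigma(y).
$$
Therefore $|\det D\Phi_x(w)|\le\prod_jy_j/w_j$.

The area formula [8] states that, for a smooth map $\Phi$ and measurable $h\ge0$,
$$
\int_{\Phi^{-1}(A)}h\,|\det D\Phi|\,dw=\int_A\sum_{w\in\Phi^{-1}(y)}h(w)\,dy .
$$
Take $h(w)$ to be the Lebesgue density of $\pi$ at $w$, multiplied by $\prod_jw_j/\Phi_x(w)_j$. That density is proportional to $\prod_jw_j^{\alpha-1}$, so
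$$
\pi(\Phi_x^{-1}(A))\ge\int_A\sum_{w\in\Phi_x^{-1}(y)}\prod_j(w_j/y_j)^\alpha\,\pi(dy).
$$
This proves (a).

In (b) we have $\Phi_{e_1}(w)=a\circ w/(a\cdot w)$. If $a$ has a zero coordinate, so does this vector. If $a>0$, the map is a bijection of $\Delta_n^\circ$ with inverse $w\propto y/a$, and the Jacobian bound is an equality. The formula for $J_a$ follows. ∎

The last basic lemma says that the columns of $M$ are close to exchangeable.

**Lemma 2.3 (Relabelling).** *There is a random permutation matrix $\sigma$ such that $M\sigma$ has the law of $M$, and such that $\bar\sigma=E[\sigma\mid T_1,\dots,T_t]$ satisfies $E\|\bar\sigma\zeta\|^2\le e^{-\tau}\|\zeta\|^2$ for every fixed $\zeta$ with sum zero.*

*Proof.* Using independent fair coins, let $\sigma_s$ be either the identity or the transposition of the pair updated at step $s$. The two corresponding columns of $T_s$ agree, so $T_s\sigma_s=T_s$. Put $\Pi_s=\sigma_{s+1}\cdots\sigma_t$ and $\sigma=\Pi_0$, and let $T_s'=\Pi_s^{-1}T_s\Pi_s$.

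Given all updates and coins after step $s$, the matrix $T_s'$ has the law of $T_s$. So the $T_s'$ are independent with that law. Since $\Pi_s\Pi_{s-1}^{-1}=\sigma_s$,
$$
T_t'\cdots T_1'=(T_t\sigma_t)\cdots(T_1\sigma_1)\,\sigma=M\sigma .
$$

The matrix $\bar\sigma$ is a product of $t$ independent matrices, each of which averages a uniform pair of coordinates. Averaging $\zeta_i$ and $\zeta_j$ lowers $\|\zeta\|^2$ by $(\zeta_i-\zeta_j)^2/2$. When $\zeta$ has sum zero, this has mean $\|\zeta\|^2/(n-1)$. ∎

Here is an informal outline. By Lemma 2.2(b), the density at the centre of the simplex of the chain started from $e_1$ is about $E\exp(-\alpha\|r_1\|^2/2)$. The first stage shows that $\|r_1\|^2$ has order $\varepsilon$ and that this expectation is close to $f(z)$.

The second stage shows that no pair of endpoints $(x,y)$ does appreciably worse. By reversibility we may assume $m(y)\le m(x)$. If $y$ has no large coordinate, we solve $\Phi_x(w)=y$ and use Lemma 2.2(a). If both endpoints have a large coordinate, the chain can store a piece of mass in one coordinate and leave it there until the last step. This is unlikely, but a coordinate of that size is far less likely under $\pi$, so these paths alone give density at least one.

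The following symbols keep their meaning from now on.

- $x$ and $y$ are the starting point and the target.
- $u=r^{\mathsf T}x=\sum_ix_ir_i$ and $U=\|u\|^2$.
- $H=(\sum_ix_i\|r_i\|^2)^{1/2}$, so that $\|u\|\le H$.
- $p=5/2$ and $q=p/2$.

## 3. First stage: contraction

The first estimate below is the computation in [14, Lemma 3.1]. The third adapts the moment argument of Jain and Mizgerd [9, Section 4] to the proportional coupling.

**Lemma 3.1 (Moments).** *Let $\xi$ have sum zero and $\|\xi\|\le2$, and put $\xi_s=T_s\cdots T_1\xi$. Then $E\|\xi_s\|^2\le4e^{-2\gamma s/n}$ for all $s$. There is $c_0=c_0(\alpha)\in(0,1/4]$ such that, for admissible $t$ and every $k$,*
$$
E\,\xi_t[k]^2\le C\varepsilon n^{-3},\qquad E\|\xi_t\|_p^p\le C\varepsilon^qn^{-p-c_0}.
$$

*Proof.* Write $S_s=\|\xi_s\|^2$. Since $\sum_{i\ne j}\xi_s[i]\xi_s[j]=-S_s$,
$$
E[S_{s+1}\mid\xi_s]=\Big(1-\frac{2\gamma}n-\frac{2(1-\gamma)}{n(n-1)}\Big)S_s. \tag{3.1}
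$$
This gives the first claim.

The average of $(\xi_s[k]+\xi_s[j])^2$ over $j\ne k$ is at most $\xi_s[k]^2+S_s/(n-1)$. Hence
$$
E\,\xi_{s+1}[k]^2\le\Big(1-\frac{1+\gamma}n\Big)E\,\xi_s[k]^2+\frac{ES_s}{n(n-1)} .
$$
Iterating gives $E\,\xi_t[k]^2\le Ce^{-2\gamma\tau}(e^{-(1-\gamma)\tau}+n^{-1})$. By (2.1), this proves the second claim.

For the third, let $\varphi(\nu)=1-2E\lambda^\nu$. This function is strictly concave, with $\varphi(2)=\gamma$ and $\varphi(3)=3E[\lambda(1-\lambda)]=3\gamma/2$. Therefore
$$
\beta:=2\varphi(p)-2q\gamma>0 .
$$
For real $a,b$,
$$
|a+b|^p\le|a|^p+|b|^p+p\,ab\,(|a|^{p-2}+|b|^{p-2})+C|ab|^q .
$$
Indeed, symmetry and scaling reduce this to the case $a=1$, $|b|\le1$, where it follows from Taylor's formula and $q\le p-1\le2$.

Apply this inequality to pairs of distinct coordinates of $\xi_s$. The terms containing the factor $p\,ab$ have nonpositive sum, because $\xi_s$ has sum zero. Also $(\sum_i|\xi_s[i]|^q)^2\le n^{2-q}S_s^q$. With $A_s=ES_s^q$ and $B_s=E\|\xi_s\|_p^p$, we obtain
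$$
B_{s+1}\le\Big(1-\frac{2\varphi(p)}n\Big)B_s+C_1n^{-q}A_s. \tag{3.2}
$$

An update of $\{i,j\}$ changes $S_s$ by an amount $d$ with $|d|\le\xi_s[i]^2+\xi_s[j]^2$. Use $(S+d)^q\le S^q+qS^{q-1}d+|d|^q$ and (3.1). After enlarging $C_1$, we get
$$
A_{s+1}\le\Big(1-\frac{2q\gamma}n\Big)A_s+\frac{C_1}nB_s .
$$
Thus each step multiplies $A_s+(C_1/\beta)B_s$ by at most $1-2q\gamma/n+Cn^{-q}$. Since $tn^{-q}\le C$, it follows that $A_s\le Ce^{-2q\gamma s/n}$ for $s\le t$. Substituting in (3.2) gives
$$
B_t\le Ce^{-2q\gamma\tau}\big(e^{-\beta\tau}+n^{-1/4}\big).
$$
Finally, $e^{-2q\gamma\tau}=\varepsilon^qn^{-p}$ and $\tau\ge2\log n$. ∎

Time reversal turns these estimates into estimates on $r$.

**Lemma 3.2 (Flatness).** *For admissible $t$, all $i,j$ and all $y\in\Delta_n$,*
$$
Er_{ij}^2\le\frac{C\varepsilon}n,\qquad E\|r_i\|_p^p\le C\varepsilon^qn^{-c_0},\qquad E(ry)_i^2\le\frac{C\varepsilon\|y\|^2}n .
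$$
*Consequently, for every $x\in\Delta_n$, we have $EH^2\le C\varepsilon$, $Eu_j^2\le C\varepsilon/n$ and $E\|u\|_p^p\le C\varepsilon^qn^{-c_0}$.*

*Proof.* Let $a$ be row $i$ of $R$, and put $W=\Phi_{e_i}(Z)-Z$. By Lemma 2.1, $W$ has the law of $M(e_i-Z)$. So it obeys the bounds on $\xi_t$ in Lemma 3.1. Also
$$
a_j-a_k=(a\cdot Z)\big(W_j/Z_j-W_k/Z_k\big).
$$
Given $M$, the variable $a\cdot Z$ has mean one. The event $\{a\cdot Z\le4,\ nZ_j\ge c,\ nZ_k\ge c\}$ therefore has conditional probability at least $1/2$. Since $a$ is a function of $M$, for $\nu\in\{2,p\}$ we have
$$
E|a_j-a_k|^\nu\le Cn^\nu\big(E|W_j|^\nu+E|W_k|^\nu\big).
$$
As $r_{ij}=n^{-1}\sum_k(a_j-a_k)$, Jensen's inequality gives the first two bounds.

The law of $r_i$ is invariant under permutations that fix $i$, and $r_i$ has sum zero. So for distinct $i,j,k$,
$$
(n-1)E[r_{ii}r_{ij}]=-Er_{ii}^2,\qquad (n-2)E[r_{ij}r_{ik}]=-Er_{ij}^2-E[r_{ii}r_{ij}] .
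$$
All mixed moments within the row are thus $O(\varepsilon/n^2)$. This gives the third bound, because $\|y\|^2\ge1/n$. The consequences follow by convexity. ∎

To find the Laplace transform of $U$, we use $F(\eta)=\prod_if(\eta_i)$. The choice of $f$ comes from the exact solution of the Boltzmann equation due to Bobylev [3] and to Krook and Wu [10]. The identity behind that solution is
$$
\tilde f(a):=E\big[f(\lambda a)f((1-\lambda)a)\big]=f(a)+\tfrac\gamma2a^2e^{-|a|}=f(a)-\tfrac\gamma2af'(a). \tag{3.3}
$$
We show that one step of the chain accordingly acts on $F$ almost as a dilation.

**Lemma 3.3 (Approximate dilation).** *If $\eta\in\mathbb R^n$ has sum zero, then*
$$
\big|EF(T_1\eta)-F(e^{-\gamma/n}\eta)\big|\le Cn^{-3/2}\|\eta\|^2 .
$$

*Proof.* Put $Q(\eta)=\sum_i\eta_i^2/(1+|\eta_i|)$ and $\hat a=\min(|a|,1)$. We have
$$
-\log f(a)=\int_0^{|a|}\frac{s\,ds}{1+s}\ge\frac{a^2}{2(1+|a|)}\ge\frac{\hat a^2}4, \tag{3.4}
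$$
so $F\le e^{-Q/2}$. The derivative of $s\mapsto F(e^{-s}\eta)$ is $FQ$, evaluated at $e^{-s}\eta$. For $s\ge0$, its second derivative is at most $FQ(Q+2)\le C\|\eta\|^2$ in absolute value. Hence
$$
F(e^{-\gamma/n}\eta)=F(\eta)\Big(1+\frac\gamma nQ(\eta)\Big)+O(n^{-2}\|\eta\|^2). \tag{3.5}
$$

Next define
$$
\mathcal E(a,b)=\tilde f(a+b)-\tilde f(a)f(b)-f(a)\tilde f(b)+f(a)f(b)\big(1+(1-\gamma)ab\big).
$$
The functions $f(a)$, $\tilde f(a)$ and $af(a)$ are bounded along with their first two derivatives, and their second derivatives are Lipschitz. The function $\mathcal E$ vanishes on both axes. Also $\partial_a\partial_b\mathcal E(0,0)=\tilde f''(0)+1-\gamma=0$. It follows that $|\mathcal E|\le C|ab|(|a|+|b|)$ and $|\mathcal E|\le C\min(1,|a|,|b|)$. Together these give
$$
|\mathcal E(a,b)|\le C\,\hat a\,\hat b\,(\hat a+\hat b).
$$

Given that $\{i,j\}$ is updated, the mean of $F(T_1\eta)$ is $\tilde f(\eta_i+\eta_j)\prod_{k\ne i,j}f(\eta_k)$. Average over pairs, using (3.3) and $\sum_{i\ne j}\eta_i\eta_j=-\|\eta\|^2$. This yields
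$$
EF(T_1\eta)=F(\eta)\Big(1+\frac\gamma nQ(\eta)+\frac{(1-\gamma)\|\eta\|^2}{n(n-1)}\Big)+\frac1{n(n-1)}\sum_{i\ne j}\mathcal E(\eta_i,\eta_j)\prod_{k\ne i,j}f(\eta_k).
$$
Let $S=\sum_i\hat\eta_i^2$. By (3.4) and Cauchy–Schwarz, the last sum has absolute value at most $C\sqrt n\,S^{3/2}e^{-S/4}\le C\sqrt n\,\|\eta\|^2$. Comparison with (3.5) finishes the proof. ∎

**Lemma 3.4 (Laplace transform).** *For admissible $t$ and every $x\in\Delta_n$,*
$$
Ee^{-\alpha U/2}\ge f(z)-\varepsilon n^{-c}.
$$
*For $x=e_1$, we also have $Ee^{-\alpha U/2}\le f(z)+\varepsilon n^{-c}$.*

*Proof.* Put $W=\Phi_x(Z)-Z$. We first show that
$$
\big|Ee^{-\alpha U/2}-Ee^{-\kappa^2n^2\|W\|^2/2}\big|\le\varepsilon n^{-c}. \tag{3.6}
$$
With $v=rZ$, we have $W_j=Z_j(u_j+d_j)$, where
$$
d_j=-\sum_ix_iR_{ij}\frac{v_i}{1+v_i}.
$$
Lemma 3.2 and (2.2) give $Ev_i^2\le C\varepsilon/n^2$. Let $\mathcal A$ be the event that $\max_i|v_i|\le n^{-1/4}$ and $m(Z)\le\log^3n$. By (2.1), (2.2) and union bounds, $P[\mathcal A^c]\le C\varepsilon n^{-1/2}$.

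On $\mathcal A$,
$$
\|d\|\le2\sum_ix_i|v_i|\big(\sqrt n+\|r_i\|\big)\le2\sqrt n\Big(\sum_ix_iv_i^2\Big)^{1/2}+2n^{-1/4}H .
$$
Thus $E[\|d\|^2;\mathcal A]\le C\varepsilon n^{-1/2}$, and
$$
E\Big[\Big|n^2\|W\|^2-\sum_j(nZ_j)^2u_j^2\Big|;\mathcal A\Big]\le(\log n)^6\,E\big[\|d\|(2\|u\|+\|d\|);\mathcal A\big]\le\varepsilon n^{-c}.
$$
By (2.2), given $M$, the sum $\sum_j(nZ_j)^2u_j^2$ has mean $(\alpha/\kappa^2+O(1/n))U$. Its conditional standard deviation is at most $C\|u\|_4^2\le C\|u\|_p^2$, and Lemma 3.2 gives $E\|u\|_p^2\le C\varepsilon n^{-c_0/q}$. Since $e^{-s}$ is bounded and 1-Lipschitz on $[0,\infty)$, these estimates prove (3.6).

By Lemma 2.1, $W$ has the law of $\xi_t$, where $\xi=x-Z$. Put $\theta_s=ze^{\gamma s/n}$, so that $\theta_0=z$ and $\theta_t=\kappa n$. Lemmas 3.3 and 3.1 give
$$
\big|EF(\theta_{s+1}\xi_{s+1})-EF(\theta_s\xi_s)\big|\le Cn^{-3/2}\theta_{s+1}^2E\|\xi_s\|^2\le C\varepsilon n^{-3/2}.
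$$
The sum of these errors over $s<t$ is at most $C\varepsilon n^{-1/2}\log^2n$. Moreover,
$$
0\le\log f(a)+\frac{a^2}2=\int_0^{|a|}\frac{s^2\,ds}{1+s}\le|a|^p,
$$
so $|F(\eta)-e^{-\|\eta\|^2/2}|\le\|\eta\|_p^p$. Apply this with $\eta=\kappa n\xi_t$, and use Lemma 3.1, (2.1) and (3.6). We conclude that
$$
\big|Ee^{-\alpha U/2}-EF(z(x-Z))\big|\le\varepsilon n^{-c}.
$$

The function $f$ is at most one and decreases in $|a|$. Also $|x_i-Z_i|\le\max(x_i,Z_i)$ and $\prod_i(1+zx_i)\ge1+z$. Therefore
$$
F(z(x-Z))\ge F(zx)F(zZ)\ge f(z)e^{-z^2\|Z\|^2/2}\ge f(z)-z^2\|Z\|^2/2 .
$$
For $x=e_1$, the bound $|f'(a)|\le|a|$ gives
$$
F(z(e_1-Z))\le f(z(1-Z_1))\le f(z)+z^2Z_1 .
$$
Both $\|Z\|^2$ and $Z_1$ have mean $O(1/n)$, which proves the lemma. ∎

## 4. Second stage: matching the endpoints

The upper bound follows from two lemmas. Their conclusions are inequalities between measures in the variable $y\in\Delta_n^\circ$.

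**Lemma 4.1 (Flat targets).** *Let $t$ be admissible and $x\in\Delta_n^\circ$. On the set $\{m(y)\le\log^3n\}$,*
$$
K^t(x,dy)\ge\big(f(z)-\varepsilon n^{-c}\big)\pi(dy).
$$

**Lemma 4.2 (Peaked targets).** *Let $z\le2\log n$, $t\le n\log^2n$ and $x\in\Delta_n^\circ$. On the set $\{\log^3n\le m(y)\le m(x)\}$, we have $K^t(x,dy)\ge\pi(dy)$.*

We first solve $\Phi_x(w)=y$. This amounts to rescaling the rows and columns of $R$ so that its margins become $x$ and $y$, which is Sinkhorn's problem [13]. The use of Brouwer's theorem for such problems is classical [11]. Here we also need an estimate on the solution.

Fix $x,y\in\Delta_n^\circ$. Write $m=m(y)$ and $\delta=n^{-c_0/5}$, and define
$$
\zeta_j=ny_j-1,\qquad g(a)=\frac a{\max(1+a,1/2)},\qquad L=\zeta\cdot g(u),\qquad V=\Big(\sum_ix_i(ry)_i^2\Big)^{1/2}.
$$
The vector $\zeta$ has sum zero, and $\|\zeta\|^2\le nm$. The function $g$ is Lipschitz, with $|g(a)|\le2|a|$ and $|g(a)-a|\le2a^2$. Let $G$ be the event that
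$$
\sum_ix_i|r_{ij}|\le\delta\ \text{ for all }j,\qquad \sum_jy_j|r_{ij}|\le\delta\ \text{ for all }i .
$$

**Lemma 4.3 (Matrix scaling).** *There is an absolute constant $C_2$ such that, on $G$, some $w\in\Delta_n^\circ$ satisfies $\Phi_x(w)=y$ and*
$$
\sum_j\log\frac{w_j}{y_j}\ge L-\frac U2-D,\qquad\text{where }\ D=C_2\big(\sqrt{nm}\,HV+\delta mH^2\big).
$$

*Proof.* Consider the compact convex set of pairs $(x',w)\in\Delta_n^2$ with $x'\le2x$ and $w\le2y$. For such a pair, all coordinates of $u'=r^{\mathsf T}x'$ and $v'=rw$ have absolute value at most $2\delta\le1/4$.

Send $(x',w)$ to the pair of probability vectors proportional to $x/(1+v')$ and $y/(1+u')$. These are at most $\frac53x$ and $\frac53y$, so this continuous map preserves the set. Let $(x',w)$ be a fixed point. Then $w>0$, and $\Phi_x(w)$ is proportional to $w\circ(1+u')$, hence to $y$. Thus $\Phi_x(w)=y$.

We next compare $u'$ with $u$. Write $\|b\|_\mu^2=\sum_i\mu_ib_i^2$. The fixed point equations give $|x_i'/x_i-1|\le C(|v_i'|+\sum_kx_k|v_k'|)$, and the analogous bound for $w/y$. Hence
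$$
\|x'/x-1\|_x\le C\|v'\|_x,\qquad \|w/y-1\|_y\le C\|u'\|_y .
$$
For any vector $b$, Cauchy–Schwarz and the definition of $G$ give
$$
\|r^{\mathsf T}(x\circ b)\|\le H\|b\|_x,\qquad \|r(y\circ b)\|_x^2\le\delta\sum_{i,j}x_i|r_{ij}|y_jb_j^2\le\delta^2\|b\|_y^2 .
$$
The first of these shows that $\|u'\|\le2H$ and
$$
\|u'-u\|\le CH\|v'\|_x\le C\delta H. \tag{4.1}
$$
The second, applied to $v'=ry+r(w-y)$, shows that
$$
\|v'\|_x\le V+C\delta\|u'\|_y\le V+C\delta\sqrt{m/n}\,H. \tag{4.2}
$$

Finally, $1/(1+u'_j)=1-g(u'_j)$, so
$$
\begin{aligned}
\sum_j\log\frac{w_j}{y_j}&=-\sum_j\log(1+u_j')-n\log\big(1-y\cdot g(u')\big)\\
&\ge\zeta\cdot g(u')-\sum_j\big[\log(1+u_j')-g(u_j')\big].
\end{aligned}
$$
We have $\log(1+a)-g(a)=a^2/2+O(|a|^3)$ for $|a|\le1/4$. By (4.1), the last sum is therefore at most $U/2+C\delta H^2$. By (4.1) and (4.2),
$$
|\zeta\cdot g(u')-L|\le C\sqrt{nm}\,\|u'-u\|\le C\big(\sqrt{nm}\,HV+\delta mH^2\big).
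$$
Since $m\ge1$, the lemma follows. ∎

Combining Lemmas 2.1, 2.2(a) and 4.3, and averaging over $M$, we obtain
$$
K^t(x,dy)\ge J(x,y)\,\pi(dy),\qquad J(x,y)=E\big[e^{\alpha(L-U/2-D)};G\big]. \tag{4.3}
$$

**Lemma 4.4 (Error terms).** *For admissible $t$ and $x,y\in\Delta_n^\circ$,*
$$
P[G^c]\le\varepsilon n^{-c},\qquad EV^2\le C\varepsilon m/n^2,\qquad ED\le\varepsilon mn^{-c},
$$
*and*
$$
J(x,y)\ge\exp\big(-C(\log^2n+\sqrt m\,\log n+mn^{-c})\big). \tag{4.4}
$$

*Proof.* By conjugation invariance, every row and every column of the matrix $(E|r_{ij}|^p)$ has sum $E\|r_1\|_p^p$. Jensen's and Markov's inequalities, with a union bound, give
$$
P[G^c]\le2\delta^{-p}E\|r_1\|_p^p\le C\varepsilon^qn^{-c_0/2}\le\varepsilon n^{-c}.
$$
The bound on $EV^2$ follows from Lemma 3.2 and $\|y\|^2\le m/n$. Cauchy–Schwarz then gives $ED\le C\varepsilon m(n^{-1/2}+\delta)$.

Since $u$ has sum zero, $\zeta\cdot u=n\,x\cdot ry$. Therefore
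$$
|L|\le nV+2\sum_j|\zeta_j|u_j^2. \tag{4.5}
$$
As $\sum_j|\zeta_j|\le2n$, Lemma 3.2 yields
$$
E[|L|+U+D]\le C\big(\sqrt{\varepsilon m}+\varepsilon+\varepsilon mn^{-c}\big).
$$
With probability at least $1/2$, the event $G$ occurs and $|L|+U+D$ is at most four times this bound. Together with (2.1), this proves (4.4). ∎

*Proof of Lemma 4.1.* Apply $e^a\ge1+a$ in (4.3) to get
$$
J(x,y)\ge Ee^{-\alpha U/2}-P[G^c]-\alpha ED-\alpha E\big[e^{-\alpha U/2}|L|;G^c\big]+\alpha E\big[e^{-\alpha U/2}L\big].
$$
The first term is at least $f(z)-\varepsilon n^{-c}$ by Lemma 3.4. The next two are $O(\varepsilon n^{-c})$ by Lemma 4.4, since $m\le\log^3n$.

For the fourth term, (4.5) gives $e^{-\alpha U/2}|L|\le nV+2mUe^{-\alpha U/2}\le nV+Cm$. So
$$
E\big[e^{-\alpha U/2}|L|;G^c\big]\le C\sqrt{\varepsilon m\,P[G^c]}+CmP[G^c]\le\varepsilon n^{-c}.
$$

For the last term we use Lemma 2.3. Replacing $M$ by $M\sigma$ replaces $u$ by $\sigma^{\mathsf T}u$ and leaves $U$ unchanged. Hence
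$$
E\big[e^{-\alpha U/2}L\big]=E\big[e^{-\alpha U/2}(\sigma\zeta)\cdot g(u)\big]=E\big[e^{-\alpha U/2}(\bar\sigma\zeta)\cdot g(u)\big].
$$
By Cauchy–Schwarz, this is at most $C(e^{-\tau}nm\,\varepsilon)^{1/2}$ in absolute value. Since $e^{-\tau}\le\varepsilon/n^2$, that bound is at most $C\varepsilon\sqrt{m/n}\le\varepsilon n^{-c}$. ∎

*Proof of Lemma 4.2.* Let $x_i$ be a largest coordinate of $x$. For $k\ne i$, put
$$
A_k=\Big\{y'\in\Delta_n^\circ:\ \tfrac14\log^3n\le ny_k'\le\tfrac12m(x),\ \ m(y')\le8ny_k'\Big\}.
$$
We claim that
$$
K^{t-1}(x,dy')\ge n^3\,\pi(dy')\quad\text{on }A:=\bigcup_{k\neq i}A_k. \tag{4.6}
$$

Fix $k\ne i$. Describe $y'$ by $a=y_k'$ and by the point $\tilde y\in\Delta_{n-1}$ obtained by normalizing the other coordinates. Under $\pi$ these are independent. The first is $\mathrm{Beta}(\alpha,(n-1)\alpha)$, and the second has the Dirichlet law $\tilde\pi$ on $\Delta_{n-1}$. Write $\mu=na$. On $A_k$ we have $1/n\le a\le1/2$, so the Lebesgue density of $a$ under $\pi$ is at most $n^Ce^{-\alpha\mu/2}$.

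Now consider the event that the first step updates $\{i,k\}$ and the next $t-2$ steps avoid $k$. Its probability is
$$
\binom n2^{-1}(1-2/n)^{t-2}\ge e^{-C\log^2n}.
$$
Condition on this event. Coordinate $k$ at time $t-1$ then has the law of $\lambda(x_i+x_k)$. On $A_k$ we have $a/(x_i+x_k)\in[1/n,1/2]$, so this law has density at least $n^{-C}$ at $a$.

Given also the first step, the other coordinates, after normalization, make $t-2$ steps of the sampler on $\Delta_{n-1}$ from an interior point. The time $t-2$ is admissible for $n-1$. On $A_k$ we have $(n-1)\max_j\tilde y_j\le16\mu$. By (4.3) and (4.4), the law of the normalized coordinates there is at least
$$
\exp\big(-C(\log^2n+\sqrt\mu\,\log n+\mu n^{-c})\big)\,\tilde\pi(d\tilde y).
$$
Multiply these three lower bounds, divide by the density of $a$ under $\pi$, and use $\mu\ge\frac14\log^3n$. On $A_k$ this gives
$$
K^{t-1}(x,dy')\ge\exp\Big(\frac{\alpha\mu}2-\frac{C\mu}{\sqrt{\log n}}\Big)\pi(dy'),
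$$
which proves (4.6).

By (4.6) and reversibility, $K^t(x,dy)\ge n^3K(y,A)\,\pi(dy)$. Suppose that $m=m(y)$ lies in $[\log^3n,m(x)]$. Let $y_j$ be a largest coordinate of $y$, and choose $k\notin\{i,j\}$. Then $n(y_j+y_k)\in[m,2m]$.

An update of $\{j,k\}$ produces $ny_k'\in[m/4,m/2]$ exactly when the fraction given to $k$ lies in $[b,2b]$, for a certain $b\in[1/8,1/4]$. This has probability at least $c$. In that case $m(y')\le2m\le8ny_k'$, so $y'\in A_k$. Hence $K(y,A)\ge cn^{-2}$, and the lemma follows. ∎

We can now prove the upper bound. Let $z\le2\log n$ and $t\le n\log^2n$, and put $\theta=f(z)-\varepsilon n^{-c}\le1$. By Lemmas 4.1 and 4.2,
$$
\pi(dx)K^t(x,dy)\ge\theta\,\pi(dx)\pi(dy)
$$
on $\{m(y)\le m(x)\}$. Both measures are symmetric in $(x,y)$, so the inequality holds on all of $\Delta_n^2$.

For continuous $h\ge0$, this gives $Eh(Mx)\ge\theta\int h\,d\pi$ for $\pi$-almost every $x$. The left side is continuous in $x$ and $\pi$ has full support, so the inequality holds for every $x\in\Delta_n$. Thus $K^t(x,\cdot)\ge\theta\pi$ for every $x$, that is,
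$$
\operatorname{sep}(t)\le1-f(z)+\varepsilon n^{-c}. \tag{4.7}
$$

## 5. Lower bound

Let $t$ be admissible. We start the chain at $x=e_1$, so that $u=r_1$, and look near the centre $o=(1/n,\dots,1/n)$. Let $a=1+u$ be the first row of $R$, and set $J_a=0$ if $a$ has a zero coordinate.

For $0<\eta<1$, the set $A_\eta=\{y:n\min_jy_j\ge1-\eta\}$ has positive measure. On this set $J_a(y)\le(1-\eta)^{-\alpha n}J_a(o)$. Apply Lemmas 2.1 and 2.2(b) to $A_\eta$, and let $\eta\downarrow0$ with $n$ fixed. We obtain
$$
1-\operatorname{sep}(t)\le EJ_a(o).
$$

The arithmetic–geometric mean inequality gives $J_a(o)\le1$. If $\|u\|_\infty\le\delta$, then, since $u$ has sum zero,
$$
\sum_j\log a_j=-\frac U2\big(1+O(\delta)\big),\qquad n\log\Big(\frac1n\sum_j\frac1{a_j}\Big)=U\big(1+O(\delta)\big).
$$
In that case
$$
J_a(o)\le e^{-\alpha(1-C\delta)U/2}\le e^{-\alpha U/2}+C\delta U .
$$
By Lemma 3.2, $P[\|u\|_\infty>\delta]\le\delta^{-p}E\|u\|_p^p\le\varepsilon n^{-c}$ and $EU\le C\varepsilon$. Lemma 3.4 now yields
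$$
\operatorname{sep}(t)\ge1-f(z)-\varepsilon n^{-c}. \tag{5.1}
$$

*Proof of Theorem 1.1.* If $z\le2\log n$, then $1-f(z)\ge c\min(z^2,1)\ge c\varepsilon/\log^2n$. So for these times (1.2) follows from (4.7) and (5.1).

At the first time with $z\le2\log n$, we still have $z\ge\log n$. At that time both $\operatorname{sep}(t)$ and $1-f(z)$ lie in $[1-n^{-c},1]$. By monotonicity the same holds at all earlier times. This completes the proof of (1.2).

For (1.3), write $K^t(x,\cdot)=(1-\operatorname{sep}(t))\pi+\operatorname{sep}(t)N_t(x,\cdot)$. Then $N_t$ is a Markov kernel preserving $\pi$, which gives the usual inequality $\operatorname{sep}(t+t')\le\operatorname{sep}(t)\operatorname{sep}(t')$.

By (1.2) and $1-f(z)\le z^2/2$, we have $\operatorname{sep}(t)\le\kappa^2n^2e^{-2\gamma t/n}$ for $t\le t_1:=\lfloor n\log^2n\rfloor$. Split a general $t$ into at most $1+t/t_1$ pieces of length at most $t_1$. This gives
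$$
\operatorname{sep}(t)\le(\kappa^2n^2)^{1+t/t_1}e^{-2\gamma t/n}.
$$
For large $n$ we have $n\log(\kappa^2n^2)/t_1\le3/\log n$, and (1.3) follows. ∎

## 6. Closely related walks

Kac's walk on the unit sphere in $\mathbb R^n$ rotates a uniformly chosen coordinate plane by a uniform angle. Its squared coordinates follow (1.1) with $\alpha=1/2$, for which $\gamma=1/4$ and $\kappa=1/\sqrt6$. The reduction below is the analogue for separation of [9, Proposition 2.1].

**Corollary 6.1 (Kac's walk).** *Theorem 1.1, with $\alpha=1/2$, holds for Kac's walk on the sphere. In particular, its worst-case separation distance at time $\lfloor4n(\log n+b)\rfloor$ tends to $1-(1+z)e^{-z}$, where $z=e^{-b}/\sqrt6$.*

*Proof.* We show that the two chains have the same separation distance. Squaring coordinates sends the uniform measure to $\pi$. So any minorization for Kac's walk gives the same minorization for $K$.

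Conversely, let $\mathcal A$ be the event that every coordinate is updated by time $t$. Off $\mathcal A$, some coordinate keeps its initial value, so this part of $K^t(x,\cdot)$ is singular with respect to $\pi$. Hence
$$
P[Mx\in\cdot\,;\mathcal A]\ge(1-\operatorname{sep}(t))\pi .
$$
A uniform rotation gives the two updated coordinates independent fair signs, independently of their squares. So on $\mathcal A$, given the chosen pairs and all the squares, the $n$ signs at time $t$ are independent and fair. Attaching such signs to the square roots of a sample from $\pi$ gives the uniform measure on the sphere. The minorization therefore lifts to Kac's walk. ∎

The lower bound in Section 5 starts from a coordinate vector. From that starting point, total variation cutoff occurs at about $3.8916\,n\log n$ by [9]. The ratio of the separation time to the total variation time is thus about $1.028$, in contrast to the ratio $2$ for the adjacent sampler of [4].

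## 7. Exact sampling on the simplex

Consider procedures that run the chain for $t$ steps and then accept or reject its final state, in such a way that an accepted state has law exactly $\pi$. If such a procedure accepts with probability at least $\theta$ from every starting point, then $K^t(x,\cdot)\ge\theta\pi$ for all $x$. Hence $\theta\le1-\operatorname{sep}(t)$.

This value is attained by accepting $y$ with probability equal to the Radon–Nikodym derivative of $(1-\operatorname{sep}(t))\pi$ with respect to $K^t(x,\cdot)$ at $y$. This is the standard link between separation and exact sampling [1].

Theorem 1.1 therefore identifies the best worst-case acceptance probability as $(1+z)e^{-z}+o(1)$. For the uniform target, $3n\log n+O(n)$ steps are necessary and sufficient to reach any fixed acceptance probability in $(0,1)$. We do not give an efficient way to evaluate the optimal acceptance rule.

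## References

[1] D. Aldous and P. Diaconis. Strong uniform times and finite random walks. *Adv. in Appl. Math.* 8 (1987), 69–97.

[2] D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.

[3] A. V. Bobylev. Exact solutions of the Boltzmann equation. *Dokl. Akad. Nauk SSSR* 225 (1975), 1296–1299.

[4] P. Caputo, C. Labbé and H. Lacoin. Mixing time of the adjacent walk on the simplex. *Ann. Probab.* 48 (2020). arXiv:1904.01088.

[5] P. Caputo, M. Quattropani and F. Sau. A universal cutoff phenomenon for mean-field exchange models. arXiv:2506.12816.

[6] Q. Chen, J. Liu, M. Qin, L. J. Schulman, F. Song, P. Yao and M. Zhao. A tale of two walks: from Kac to KMP and back. arXiv:2609.38044.

[7] A. De Masi, P. A. Ferrari and D. Gabrielli. Hidden temperature in the KMP model. arXiv:2310.01672.

[8] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*, Section 3.3. CRC Press, 1992.

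[9] V. Jain and C. Mizgerd. Total variation cutoff for Kac's walk on the sphere. arXiv:2607.13401.

[10] M. Krook and T. T. Wu. Formation of Maxwellian tails. *Phys. Rev. Lett.* 36 (1976), 1107–1109.

[11] M. V. Menon. Reduction of a matrix with positive elements to a doubly stochastic matrix. *Proc. Amer. Math. Soc.* 18 (1967), 244–247.

[12] N. S. Pillai and A. Smith. Kac's walk on $n$-sphere mixes in $n\log n$ steps. *Ann. Appl. Probab.* 27 (2017), 631–650.

[13] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly* 74 (1967), 402–405.

[14] A. Smith. A Gibbs sampler on the $n$-simplex. *Ann. Appl. Probab.* 24 (2014), 114–130.
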